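# Convexity and Debiased Inference: Two Smoothness Thresholds for Efficiency Gains in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far convexity of a regression $\gamma_0$ can improve debiased inference on a known continuous linear functional. The errors are Gaussian, the covariate density is known, and one-sided confidence bounds must be asymptotically valid uniformly over bounded sets of convex functions. Projecting the Riesz representer on the tangent cone at $\gamma_0$ gives an oracle bound, which can improve on debiased machine learning (DML) by an arbitrarily large factor. We ask whether one procedure can attain this bound at every $s$-Hölder convex function of $d$ covariates, $s>2$, whose Hessian has a given constant rank $1\le k<d$ with nonzero eigenvalues bounded away from zero. It can if $s>2+k/4$. If $s<2+k/4$, it cannot in general: there is a prior on these functions under which no valid procedure has higher limiting average power than DML. For procedures that only replace the Riesz representer by one whose bias is signed by convexity, the threshold is $2+k/2$. The two boundary values are left open.

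## 1 Introduction

Shape constraints are a natural source of precision in debiased machine learning (DML). Chen, Cheng, and Fang (2026), henceforth CCF, incorporate a constraint $\gamma_0\in\Gamma$ on the first step by seeking the Riesz representer $\alpha_0$ in the closed linear span of $\Gamma-\gamma_0$. Their simulated confidence intervals shorten as concavity is imposed. For convex or concave functions, however, this span is all of $L^2$, so their asymptotic variance equals the unconstrained one. We ask whether another procedure can turn convexity into a first order gain without losing uniform coverage. We work with one-sided bounds in a Gaussian regression with known design, where $\alpha_0$ itself need not be estimated.

The classical benchmark replaces the span by the cone generated by $\Gamma-\gamma_0$. This changes nothing at a strictly convex Lipschitz $\gamma_0$. It can matter greatly when the Hessian is singular, as it is for the profit function of a firm that faces $d$ prices but has only $k<d$ margins of adjustment. Such a function is affine along $(d-k)$-dimensional *leaves*, on which the constraint binds. The benchmark is attainable at any one function named in advance, but the leaves of the true function are unknown. We consider $s$-Hölder convex functions, $s>2$, whose Hessian has exactly $k$ nonzero eigenvalues, all bounded away from zero.

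Our first contribution is a lower bound for all procedures. For $s<2+k/4$, we construct a prior on these functions under which no uniformly valid bound has higher limiting average power than DML. The oracle gain can be arbitrarily large on the entire support of this prior. The reason is that averaging over random leaves produces a strictly convex function, and the data cannot distinguish the random function from its average.

Our second contribution shows that this threshold is sharp. For $s>2+k/4$, we construct a single confidence bound that is uniformly valid over convex functions and attains the oracle bound at every function in the class. Its validity requires neither smoothness nor a rank condition.

Our third contribution locates the limit of Riesz regression itself. One may keep the DML formula and learn a different representer whose bias is signed by convexity. This attains the oracle bound if $s>2+k/2$, and cannot do so in general if $s<2+k/2$. Between the two thresholds, the gain is recovered by a higher order correction.

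This paper relates to efficiency theory for tangent cones. Van der Vaart (1989) shows that the usual information bounds depend only on the span of a convex tangent cone. For one-sided inference the cone itself matters; see Pfanzagl and Wefelmeyer (1982) and Rieder (2000). Proposition 3.1(i) below is an instance of that theory and is not new. Cai and Low (2004) and Armstrong and Kolesár (2018) construct intervals that direct power at a convex subclass, whereas our class is not convex. Cai, Low, and Xia (2013) adapt to individual functions, up to constants, for the value of a univariate convex regression at a point. Freyberger and Kappenberg (2026) and Fry (2026) are recent studies of estimation and inference under parameter constraints. To our knowledge, simultaneous attainability of the cone bound under multivariate convexity has not been studied.

Several ideas in the proofs come from elsewhere. Ritov and Bickel (1990) showed that information bounds can be unattainable. Here the ordinary bound is trivially attainable and only the gain from the constraint is lost. The number $2+k/4$ is the familiar threshold for estimating an integrated squared gradient (Bickel and Ritov, 1988; Birgé and Massart, 1995), and it appears although our parameter is linear. We use the mixture method (Ingster and Suslina, 2003) and unbiased polynomial corrections in the spirit of Robins et al. (2008). Learning a dual certificate on a separate fold is the device of Ji, Lei, and Spector (2023). The relevant geometry goes back to Hartman and Nirenberg (1959), Lions (1998), and Rochet and Choné (1998).

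We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Z)$, and $|\cdot|$ for the Euclidean norm of the entries of an array. The Hölder norm of order $s$ is $\|\cdot\|_{C^s}$, and $\Phi$ is the standard normal cdf. The positive constants $C$ and $c_0$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

Section 2 gives the setup and examples, Section 3 states the results, Section 4 constructs the procedures, and Section 5 concludes. Proofs are in the appendices.

## 2 The Setup and Examples

The following assumption is maintained throughout.

**Assumption 2.1.** (i) $\{(Y_i,Z_i)\}_{i=1}^n$ is an i.i.d. sample from $Y=\gamma_0(Z)+U$, where $U\sim N(0,1)$ is independent of $Z$; (ii) $Z$ has a known density $f$, bounded above and away from zero, on a bounded open convex set $\mathcal Z\subset\mathbf R^d$; (iii) $\gamma_0$ belongs to the set $\Gamma$ of bounded convex functions on $\mathcal Z$; (iv) the parameter is $\theta(\gamma_0)=\langle\alpha_0,\gamma_0\rangle$ for a known nonzero $\alpha_0\in L^2(Z)$.

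This is a special case of Example 2.1 in CCF. Every smooth compactly supported function is a difference of two elements of $\Gamma$. Hence their space $\mathbf A_0=\overline{\mathrm{lin}}(\Gamma-\gamma_0)$ is $L^2(Z)$, and their Riesz representer is $\alpha_0$.

Let $\Gamma(M)=\{\gamma\in\Gamma:\|\gamma\|_\infty\le M\}$. Fix an integer $1\le k<d$ and a number $s>2$, and put $m=d-k$. Let $\Gamma_{k,s}(M)$ consist of the $\gamma\in\Gamma$ with $\|\gamma\|_{C^s}\le M$ whose Hessian has, at every point, exactly $k$ nonzero eigenvalues, all at least $1/M$. Set $\Gamma_{k,s}=\bigcup_M\Gamma_{k,s}(M)$.

### 2.1 Honest Confidence Bounds

Fix $\tau\in(0,1/2)$ and $z_\tau=\Phi^{-1}(1-\tau)$. An upper confidence bound $\hat u_n$ is *honest* if, for every $M$,
$$\limsup_{n\to\infty}\sup_{\gamma\in\Gamma(M)}P_\gamma(\hat u_n<\theta(\gamma))\le\tau .$$
We measure its precision by the local power
$$\pi_n(\gamma,c)=P_\gamma\big(\hat u_n<\theta(\gamma)+c/\sqrt n\big),\qquad c>0 .$$
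Lower confidence bounds are obtained by changing the sign of $\alpha_0$.

The bounds we construct have the form
$$\hat u_n=\langle\hat\alpha,\hat\gamma\rangle+\frac1{n_1}\sum_{i=1}^{n_1}\hat\alpha(Z_i)\{Y_i-\hat\gamma(Z_i)\}+\hat r+\frac{z_\tau\hat v}{\sqrt{n_1}}+\frac1{L_n\sqrt n}.\tag{1}$$
Here $n_1/n\to1$, $\hat v^2=n_1^{-1}\sum_{i\le n_1}\hat\alpha(Z_i)^2$, and $L_n\to\infty$ slowly. The functions $\hat\alpha,\hat\gamma$ and the scalar $\hat r$ are computed from the other $n-n_1$ observations. DML is the case $\hat\alpha=\alpha_0$, $\hat r=0$. Its limiting power is $\Phi(c/\|\alpha_0\|-z_\tau)$ at every $\gamma_0$.

Coverage does not require the bias to vanish, provided that it has the right sign. We call a statistic $\hat\alpha\in L^2(Z)$ a *one-sided representer* if it always satisfies
$$\langle\hat\alpha-\alpha_0,\gamma\rangle\ge0\quad\text{for all }\gamma\in\Gamma.\tag{2}$$
Its *bias* at $\gamma_0$ is $\langle\hat\alpha-\alpha_0,\gamma_0\rangle$.

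### 2.2 Examples

Write $z=(x,t)\in\mathbf R^k\times\mathbf R^m$.

**Example 2.1** (Profit functions). A firm sells outputs $q$ at prices $x$ and by-products $H(q)\in\mathbf R^m$ at prices $t$. With quadratic costs, its profit is
$$\gamma_H(x,t)=\max_{q\in\mathbf R^k}\{q^\top x+t^\top H(q)-|q|^2/2\}.$$
Let $\|H\|_{C^s}$ be small enough that $|\sum_it_iD^2H_i|\le1/2$ for all $(x,t)\in\mathcal Z$. The unique maximizer $q=q_H(z)$ solves $q=x+DH(q)^\top t$, and $\nabla\gamma_H=(q,H(q))$. For $v=(v_x,v_t)$ and $y=v_x+DH(q)^\top v_t$, implicit differentiation gives
$$v^\top D^2\gamma_H(z)v=y^\top\Big\{I-\sum_it_iD^2H_i(q)\Big\}^{-1}y\ge\tfrac23|y|^2.\tag{3}$$
Thus $\gamma_H\in\Gamma_{k,s}$. Its leaves are the sets of prices that induce the same output. □

**Example 2.2** (Stabilization). Let $\varrho\ge0$ be a nonzero smooth function with compact support in $\mathcal Z$, and let $\alpha_0=-\Delta_t\varrho/f$, where $\Delta_t$ is the Laplacian in $t$. Up to scale, $\theta(\gamma_0)$ is the effect on the mean outcome of a mean-preserving contraction of $t$ given $x$. □

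## 3 The Main Results

### 3.1 Characterization of the Oracle Bound

Let $\mathbf A_+(\gamma_0)$ be the closed convex cone generated by $\Gamma-\gamma_0$, and let $\alpha_+(\gamma_0)$ be the projection of $\alpha_0$ on it. Equivalently, $\alpha_+(\gamma_0)$ maximizes the criterion $\langle\alpha_0,\alpha\rangle-\|\alpha\|^2/2$ of CCF over this cone.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

*(i) Every honest bound satisfies, with $c/0=\infty$,*
$$\limsup_{n\to\infty}\pi_n(\gamma_0,c)\le\Phi\big(c/\|\alpha_+(\gamma_0)\|-z_\tau\big).\tag{4}$$
*For each given $\gamma_0$, some honest bound attains (4) at $\gamma_0$.*

*(ii) If $\gamma_0$ is Lipschitz, then $\mathbf A_+(\gamma_0)$ is the closure of the set of finite sums $\sum_i\zeta_i(\nabla\gamma_0(z))\gamma_i(z)$, with $\zeta_i\ge0$ bounded and Borel and $\gamma_i\in\Gamma$.*

Thus $\alpha_+$ is a convex regression of $\alpha_0$, run separately on each level set of $\nabla\gamma_0$. If $\gamma_0$ is strictly convex, these sets are points and $\alpha_+=\alpha_0$.

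#### 3.1.1 Examples Revisited

Take $\alpha_0$ from Example 2.2 and, for small $H$, define $\mu_H$ by
$$\langle\mu_H,\gamma\rangle=\iint\Delta_t\varrho(q,t)\,\gamma(q-DH(q)^\top t,t)\,dt\,dq .$$
This is nonnegative on $\Gamma$ and zero at $\gamma_H$. Hence $\langle\alpha_0,g\rangle\le\langle\alpha_0+\mu_H,g\rangle$ on $\mathbf A_+(\gamma_H)$, which gives $\|\alpha_+(\gamma_H)\|\le\|\alpha_0+\mu_H\|$. A change of variables shows that $\mu_H\to-\alpha_0$ uniformly as $\|H\|_{C^2}\to0$. Therefore
$$\sup_{\|H\|_{C^s}\le\eta}\frac{\|\alpha_+(\gamma_H)\|}{\|\alpha_0\|}\to0\quad\text{as }\eta\to0.\tag{5}$$

### 3.2 Attainability

Our first theorem concerns arbitrary procedures.

**Theorem 3.1.** *Let Assumption 2.1 hold and $1\le k<d$.*

*(i) Let $2<s<2+k/4$ and $\eta>0$. There is a prior $\Lambda$ on $\Gamma_{k,s}\cap\{\gamma_H:\|H\|_{C^s}\le\eta\}$, not depending on $\alpha_0$, such that every honest bound satisfies, for all $c>0$,*
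$$\limsup_{n\to\infty}\int\pi_n(\gamma,c)\,\Lambda(d\gamma)\le\Phi(c/\|\alpha_0\|-z_\tau).$$
*Moreover, $\liminf_n\pi_n(\gamma,c)\le\Phi(c/\|\alpha_0\|-z_\tau)$ for $\Lambda$-almost every $\gamma$.*

*(ii) Let $s>2+k/4$. There is an honest bound of the form (1), tuned using $(k,s)$, such that for every $\gamma_0\in\Gamma_{k,s}$ and $c>0$,*
$$\pi_n(\gamma_0,c)\to\Phi\big(c/\|\alpha_+(\gamma_0)\|-z_\tau\big).$$

By (5), the oracle standard error in part (i) can be an arbitrarily small fraction of the DML standard error on the whole support of $\Lambda$. None of that gain is attainable on average. The prior does not vary with $n$, so the failure occurs at fixed regression functions.

**Remark 3.1.** The proof of part (i) uses coverage only over convex functions in a sufficiently large $C^s$ ball. Assuming that $\gamma_0$ is $s$-Hölder therefore does not remove the obstruction. □

### 3.3 Riesz Regression

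The most direct extension of CCF uses (1) with $\hat r=0$ and a one-sided representer. For this bound to lie within $O_p(n^{-1/2})$ of $\theta(\gamma_0)$, the bias must be of that order. This approach needs more smoothness.

**Theorem 3.2.** *Let Assumption 2.1 hold and $1\le k<d$.*

*(i) Let $2<s<2+k/2$ and $\eta>0$. There is a prior $\Lambda$ on $\Gamma_{k,s}\cap\{\gamma_H:\|H\|_{C^s}\le\eta\}$ with the following property. If a one-sided representer $\hat\alpha$, possibly using all $n$ observations, has bias $O_p(n^{-1/2})$ at every $\gamma_0\in\Gamma_{k,s}$, then*
$$\int P_\gamma\big(\|\hat\alpha\|<\|\alpha_0\|-\epsilon\big)\,\Lambda(d\gamma)\to0\quad\text{for all }\epsilon>0 .$$

*(ii) Let $s>2+k/2$. Then the bound in Theorem 3.1(ii) can be chosen with $\hat r=0$ and with a one-sided representer whose bias is $o_p(n^{-1/2})$ at every $\gamma_0\in\Gamma_{k,s}$.*

The two thresholds have a common source. Perturbing $H$ by $h^s$ at scale $h$ tilts the leaves by $h^{s-1}$, and averaging over the tilts creates curvature of order $h^{2s-2}$. The gain disappears when this exceeds $n^{-1/2}$. An arbitrary procedure need only detect the perturbations, which fails below $h=n^{-2/(4s+k)}$. A one-sided representer must estimate them, which fails below $h=n^{-1/(2s+k)}$.

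## 4 Construction

We build $\hat\alpha-\alpha_0$ from local Jensen inequalities along estimated leaves.

A *chart* is an affine bijection $A$ of $\mathbf R^d$ with rational coefficients and $A([-3,3]^d)\subset\mathcal Z$. Write $\gamma^A=\gamma\circ A$, and let $\mathbb B$ be the open unit ball of $\mathbf R^m$. Fix two countable families:

- smooth, compactly supported functions $\rho$ from $\mathbb B$ to the positive semidefinite $m\times m$ matrices, with $\rho(0)\succ0$, that are $C^2$-dense among all smooth compactly supported positive semidefinite functions;
- continuous, compactly supported functions $\zeta\ge0$ on $(-1,1)^k$ that are uniformly dense among all such functions.

A *probe* is a triple $e=(A,\rho,\zeta)$, and we enumerate the probes as $e=1,2,\ldots$. Put $w=\sum_{i,i'}\partial_i\partial_{i'}\rho_{ii'}$. For $x\in[-1,1]^k$ and $b\in\mathbf R^{k\times m}$ with $|b|\le2$, define
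$$\ell(x,b;\gamma)=\int_{\mathbb B}w(t)\gamma^A(x+bt,t)\,dt .$$
This is nonnegative for convex $\gamma$. It vanishes when $t\mapsto\gamma^A(x+bt,t)$ is affine.

For $s>2+k/4$, choose $\kappa$ and set
$$\frac1{4s-4}<\kappa<\frac1{4+k},\qquad h=n^{-\kappa},\qquad n'=\lfloor n/\log n\rfloor,\qquad\varepsilon=(n'h^{4+k})^{-1/2}.$$
Take $\delta=n^{-a}$, with $a>0$ so small that $\varepsilon\log n+h^{2\min(s-2,1)}=o(\delta^2)$. Take an integer $J\ge\max(2,2/a)$. The pilot sample consists of a fixed number of blocks of size $n'$.

Let $\chi\ge0$ be smooth and compactly supported in $(-1,1)^k$, with integer translates summing to one. The index $j\in\mathbf Z^k$ runs over the cells $h(j+[-1,1]^k)\subset[-1,1]^k$. For a matrix function $b(u)$ with $|b|\le2$ and $|Db|\le h/2$, define $K_{j,b}$ by
$$\langle K_{j,b},\gamma\rangle=h^{-2}\int\chi(u)\,\ell\big(h(j+u),b(u);\gamma\big)\,du .$$
Explicitly, at $z=A(h(j+u)+b(u)t,t)$,
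$$K_{j,b}(z)=\frac{h^{-2-k}\chi(u)w(t)}{|\det DA|\,f(z)\det\{I+h^{-1}D_u[b(u)t]\}},\tag{6}$$
and $K_{j,b}=0$ elsewhere. A functional $\langle K,\gamma\rangle$ is always estimated by the mean of $K(Z)Y$ over a block.

**Step 1: locate the leaves.** Using block 1, let $\tilde b_j(u)=B_{0j}+hB_{1j}u$ minimize the estimate of $\langle K_{j,b},\gamma\rangle$ over affine $b(u)=B_0+hB_1u$. The search is over $|B_0|\le1$ and $|B_1|\le1/4$, with entries in $h^2\mathbf Z$. Check that:

- (C1) every minimized value is at most $\delta^2$;
- (C2) $|B_{0j}-B_{0j'}|\le h|j-j'|/2$ for all $j,j'$.

**Step 2: expand.** Let $\mathcal P$ be the space of $k\times m$ matrix polynomials in $u$ of degree at most $\lceil s\rceil$. Give it the Euclidean norm $|\beta|_\chi^2=\int\chi(u)|\beta(u)|^2du$. For $\beta\in\mathcal P$ with $|\beta|_\chi\le c_0$, put
$$\varphi_j(\beta)=\langle K_{j,\tilde b_j+h\beta},\gamma\rangle .$$
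The kernel is smooth in $\beta$, so $\varphi_j$ has a Taylor polynomial $p_j$ of degree $J$ at zero, whose coefficients are linear in $\gamma$. Estimate them on block 2 to obtain $\tilde p_j$, and put $S_j=D^2\tilde p_j(0)$. Check that, for every $j$:

- (C3) the coefficients of $\tilde p_j$ are at most $\log n$ in absolute value, $|\nabla\tilde p_j(0)|\le\delta\log n$, and $S_j\succeq I/\log n$.

**Step 3: correct.** For a polynomial $p$ of degree $J$, set
$$\beta_0(p)=0,\qquad\beta_{i+1}(p)=\beta_i(p)-S_j^{-1}\nabla p(\beta_i(p)),\qquad R_j(p)=p(\beta_J(p))-p(0).$$
Then $R_j(p)$ is a polynomial of fixed degree in the coefficients of $p$. In each monomial of $R_j(p_j)$, replace the $i$th factor by its estimate from block $2+i$. The result $\hat R_j$ is unbiased given blocks 1 and 2. If all checks pass, put
$$\hat\mu_e=h^{k+2}\sum_j\zeta(hj)K_{j,\tilde b_j},\qquad\hat r_e=h^{k+2}\sum_j\zeta(hj)\hat R_j.\tag{7}$$
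Otherwise set both to zero.

**Step 4: Riesz regression.** Let $\hat\lambda$ minimize $\|\alpha_0+\sum_{e\le L}\lambda_e\hat\mu_e\|$ over $[0,L]^L$, where $L=L_n$. Use (1) with
$$\hat\alpha=\alpha_0+\sum_{e\le L}\hat\lambda_e\hat\mu_e,\qquad\hat r=\sum_{e\le L}\hat\lambda_e\hat r_e .$$
On each grid cube $Q\subset\mathcal Z$ of side $1/\log n$, let $\hat\gamma$ be the block 1 mean of $Y1_Q(Z)/P(Z\in Q)$. Set $\hat\gamma=0$ elsewhere.

**The first order variant.** If $s>2+k/2$, choose $\kappa$ to satisfy also $\kappa<1/(4+2k)$. Let $\hat\beta_j$ minimize $\tilde p_j$ over $|\beta|_\chi\le\sqrt\delta$. In (7), replace $\tilde b_j$ by $\tilde b_j+h\hat\beta_j$ and set $\hat r_e=0$. The resulting $\hat\alpha$ satisfies (2) by construction.

## 5 Conclusion

In Gaussian regression with known design, convexity can improve honest one-sided inference to first order at functions with a singular Hessian. Over $\Gamma_{k,s}$, the full oracle gain is attainable when $s>2+k/4$, and it can be lost entirely when $s<2+k/4$. For one-sided representers the threshold is $2+k/2$. Our positive results give uniform coverage and pointwise efficiency. We have not treated the boundary values, Hessians of varying rank, or attainability with an unknown design.

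## Appendix A: Proofs of Main Results

We record two facts. First, for bounded $g$, the log likelihood ratio of $P_{\gamma+g/\sqrt n}$ to $P_\gamma$ is, under $P_\gamma$,
$$n^{-1/2}\sum_i g(Z_i)U_i-(2n)^{-1}\sum_i g(Z_i)^2 .$$
Its law does not depend on $\gamma$. By the Neyman–Pearson lemma, for any sequence $\gamma_n$ and events $E_n$,
$$\limsup_nP_{\gamma_n+g/\sqrt n}(E_n)\le\tau\ \Longrightarrow\ \limsup_nP_{\gamma_n}(E_n)\le\Phi(\|g\|-z_\tau).\tag{A.1}$$

Second, under $P_\gamma$ the bound (1) satisfies
$$\hat u_n-\theta(\gamma)=\langle\hat\alpha-\alpha_0,\gamma\rangle+\hat r+\mathrm{Rem}+\frac{\hat v(\xi+z_\tau)}{\sqrt{n_1}}+\frac1{L_n\sqrt n}.\tag{A.2}$$
Here $\xi\sim N(0,1)$, and $\mathrm{Rem}$ is the centered sample mean of $\hat\alpha(\gamma-\hat\gamma)$.

The functions in $\Gamma(M)$ are locally equi-Lipschitz. Hence $\sup_{\Gamma(M)}E\{\hat\gamma(z)-\gamma(z)\}^2$ is bounded and tends to zero at every $z$. If $|\hat\alpha-\alpha_0|\le C$, dominated convergence gives $\mathrm{Rem}=o_p(n^{-1/2})$, and the law of large numbers gives $\hat v=\|\hat\alpha\|+o_p(1)$. Both statements are uniform over $\Gamma(M)$.

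**Proof of Proposition 3.1.** (i) The inequality is trivial if $\alpha_+=0$. Otherwise take $g=\lambda(\gamma-\gamma_0)$ with $\lambda>0$, $\gamma\in\Gamma$, and $\langle\alpha_0,g\rangle=c$. For large $n$, $\gamma_0+g/\sqrt n\in\Gamma$, and $\{\hat u_n<\theta(\gamma_0)+c/\sqrt n\}$ is the noncoverage event there. Apply (A.1), and note that the infimum of $\|g\|$ is $c/\|\alpha_+\|$.

The projection satisfies $\langle\alpha_+-\alpha_0,g\rangle\ge0$ on $\mathbf A_+(\gamma_0)$, which contains $\Gamma$ and $-\gamma_0$. So $\alpha_+$ satisfies (2) and has zero bias at $\gamma_0$. Attainment follows from (A.2) with $\hat\alpha=\alpha_+$ and $\hat r=0$, bounding $\mathrm{Rem}$ as above.

(ii) Let $\gamma_0^*(p)=\sup_{z\in\mathcal Z}\{p^\top z-\gamma_0(z)\}$. With $p=\nabla\gamma_0(z)$, we have $\gamma(z)-\gamma_0(z)=\gamma(z)-p^\top z+\gamma_0^*(p)$ almost everywhere. Splitting the coefficients into positive and negative parts writes this as a sum of the stated form.

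Conversely, it suffices to consider one term with continuous $\zeta$. For $C$ exceeding the Lipschitz constant of $\gamma_0$, the function
$$\gamma_\epsilon(z)=\max_{|p|\le C}\{p^\top z-\gamma_0^*(p)+\epsilon\zeta(p)\gamma(z)\}$$
belongs to $\Gamma$. At $\epsilon=0$ it equals $\gamma_0$, and for almost every $z$ the unique maximizer is $\nabla\gamma_0(z)$. Thus $(\gamma_\epsilon-\gamma_0)/\epsilon\to\zeta(\nabla\gamma_0)\gamma$ boundedly and almost everywhere as $\epsilon\downarrow0$. ∎

**The priors.** Fix $\sigma>s$ and a smooth compactly supported $\psi:\mathbf R^k\to\mathbf R^k$ with $\psi(u)=u$ on $[-1,1]^k$. Let $\Omega_{r,j}$ be independent $m\times k$ matrices of independent fair signs. Let $\Lambda$ be the law of $\gamma_H$ for
$$H(q)=\varsigma\sum_{r\ge1}2^{-r\sigma}\sum_{j\in\mathbf Z^k}\Omega_{r,j}\,\psi(2^rq-j).$$
Since $\|H\|_{C^s}\lesssim\varsigma$, this has the required support for small fixed $\varsigma>0$.

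Single out a level $r$ and put $h=2^{-r}$. Let $G$ be the sum of all other levels. Conditionally on $G$, write $\omega=(\Omega_j)_j$ for the signs at level $r$ and $\gamma_\omega$ for $\gamma_H$.

**Lemma A.1.** *For small $\varsigma$, the following hold with constants independent of $r$ and $G$.*

*(i) We have $|\gamma_\omega-\gamma_G|\lesssim h^\sigma$. The value $\gamma_\omega(z)$ depends on $\Omega_j$ only if $z\in\mathcal S_j=\{z\in\mathcal Z:|q_G(z)-hj|\le Ch\}$. Each $\mathcal S_j$ has volume $O(h^k)$ and meets $O(1)$ others, and $O(h^{-k})$ of them are nonempty.*

*(ii) For each $z$ there is a $j$ such that, for every unit vector $v$ and every choice of the other signs, some value of $\Omega_j$ gives $v^\top D^2\gamma_\omega(z)v\gtrsim h^{2\sigma-2}$.*

**Proof.** The first bound follows from $|H-G|\lesssim h^\sigma$. The first order conditions give $|q_H-q_G|\lesssim\varsigma h^{\sigma-1}$. So if $z\notin\mathcal S_j$, the maximizer lies outside the $j$th bump for every $\omega$, and changing $\Omega_j$ leaves the maximum unchanged. The volume bound holds because $x=q-DG(q)^\top t$ is Lipschitz in $q$. The counts follow from the definition of $\mathcal S_j$ and the boundedness of $q_G$.

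For (ii), choose $j$ with $q_G(z)/h-j\in[-1/2,1/2]^k$. Since $|D^2H|\lesssim\varsigma$,
$$DH(q_H)=DH(q_G)+O(\varsigma^2h^{\sigma-1})=B+\varsigma h^{\sigma-1}\Omega_j+O(\varsigma^2h^{\sigma-1}),$$
where $|B|\le1$ and $B$ does not involve $\Omega_j$. The average over $\Omega_j$ of $|v_x+(B+\varsigma h^{\sigma-1}\Omega_j)^\top v_t|^2$ is
$$|v_x+B^\top v_t|^2+k\varsigma^2h^{2\sigma-2}|v_t|^2\ge\varsigma^2h^{2\sigma-2}/3 .$$
Take an $\Omega_j$ that achieves at least the average. For small $\varsigma$, the error $O(\varsigma^2h^{\sigma-1}|v_t|)$ is at most half the square root of that average. Now apply (3). ∎

**Proof of Theorem 3.1(i).** Take $\max(s,k/4)<\sigma<2+k/4$. Choose the level so that $h\asymp n^{-\kappa}$, where now $2/(4\sigma+k)<\kappa<1/(4\sigma-4)$. Then
$$n^2h^{4\sigma+k}\to0,\qquad nh^{4\sigma}\to0,\qquad\sqrt n\,h^{2\sigma-2}\to\infty.\tag{A.3}$$
Condition on $G$; all bounds below are uniform in it. Put $\bar\gamma=E_\omega\gamma_\omega$ and $\Delta_\omega=\gamma_\omega-\bar\gamma$. By Lemma A.1(ii) and the convexity of each $\gamma_\omega$,
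$$D^2\bar\gamma\succeq c_0h^{2\sigma-2}I.\tag{A.4}$$

Let $\omega'$ be an independent copy of $\omega$. The chi-square divergence of the mixture $E_\omega P_{\gamma_\omega}$ from $P_{\bar\gamma}$, plus one, equals
$$E_{\omega,\omega'}\big[E_Ze^{\Delta_\omega(Z)\Delta_{\omega'}(Z)}\big]^n\le e^{Cnh^{4\sigma}}E_{\omega,\omega'}e^{n\langle\Delta_\omega,\Delta_{\omega'}\rangle}.$$
Given $\omega'$, the last exponent has mean zero. By Lemma A.1(i), it depends on $O(h^{-k})$ matrices, and changing one of them moves it by $O(nh^{2\sigma+k})$. The bounded differences inequality bounds the last expectation by $\exp(Cn^2h^{4\sigma+k})$. Hence the total variation distance between the mixture and $P_{\bar\gamma}$ tends to zero.

The Efron–Stein and Cauchy–Schwarz inequalities also give
$$n\operatorname{Var}_\omega\theta(\gamma_\omega)\lesssim nh^{2\sigma}\sum_j\Big(\int_{\mathcal S_j}|\alpha_0|f\Big)^2\lesssim nh^{2\sigma+k}\|\alpha_0\|^2\to0 .$$
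Therefore, for any $c'>c$,
$$E_\omega\pi_n(\gamma_\omega,c)\le P_{\bar\gamma}\big(\hat u_n<\theta(\bar\gamma)+c'/\sqrt n\big)+o(1).$$

Let $g$ be smooth and compactly supported, with $\langle\alpha_0,g\rangle=c'$. By (A.3) and (A.4), $\bar\gamma+g/\sqrt n$ lies in a fixed $\Gamma(M)$ for all large $n$. Honesty and (A.1), applied along any sequence of values of $G$, bound the limit superior by $\Phi(\|g\|-z_\tau)$. Optimizing over $g$ and letting $c'\downarrow c$ yields
$$\limsup_n\sup_GE_\omega\pi_n(\gamma_\omega,c)\le\Phi(c/\|\alpha_0\|-z_\tau).$$

It follows that
$$\limsup_nE[1_E\,\pi_n(\gamma_H,c)]\le P(E)\,\Phi(c/\|\alpha_0\|-z_\tau)$$
for every event $E$ determined by finitely many signs. By approximation this holds for every event in the space of signs. Taking $E$ to be the whole space gives the first claim, and Fatou's lemma gives the second. ∎

**Proof of Theorem 3.2(i).** Take $s<\sigma<2+k/2$ and $h\asymp n^{-\kappa}$ with $1/(2\sigma+k)<\kappa<1/(4\sigma-4)$. Probabilities refer to the joint law of the signs and the data. The posterior is the law of $\omega$ given $G$ and the data.

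Consider two configurations that differ only at $j$, and let $g_j$ be the difference of their regression functions. By Lemma A.1(i), their log likelihood ratio is
$$\sum_ig_j(Z_i)U_i+O(h^{2\sigma}N_j),\qquad N_j=\#\{i:Z_i\in\mathcal S_j\}.$$
Here $|g_j|\lesssim h^\sigma1_{\mathcal S_j}$, and for each $j$ there are $O(1)$ possible functions $g_j$. With probability tending to one, $\max_jN_j\lesssim nh^k+\log n$, so that $h^{2\sigma}\max_jN_j\le n^{-c_0}$. A Gaussian union bound then shows that all these likelihood ratios lie in $[1/2,2]$ with probability tending to one.

On that event, every value of $\Omega_j$ has posterior probability at least $p_0=2^{-km-1}$, given the other signs. By Lemma A.1(ii), for every $z$ and unit $v$, the event $v^\top D^2\gamma_\omega(z)v\ge c_0h^{2\sigma-2}$ has posterior probability at least $p_0$.

Put $\hat\mu=\hat\alpha-\alpha_0$ and choose $a_n$ with $n^{-1/2}\ll a_n\ll h^{2\sigma-2}$. By the bias assumption and dominated convergence, $E_n=\{\langle\hat\mu,\gamma_\omega\rangle\le a_n\}$ has probability tending to one. So, with probability tending to one, its posterior probability exceeds $1-p_0/2$. The posterior mean $\check\gamma$ of $\gamma_\omega1_{E_n}$ then satisfies
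$$D^2\check\gamma\succeq c_0h^{2\sigma-2}I,\qquad\langle\hat\mu,\check\gamma\rangle\le a_n .$$

For each smooth compactly supported $g\ne0$ there is thus a constant $c_g>0$ with $\check\gamma\pm c_gh^{2\sigma-2}g\in\Gamma$. By (2), $|\langle\hat\mu,g\rangle|\le a_n/(c_gh^{2\sigma-2})\to0$. Hence $\|\hat\alpha\|\ge\langle\alpha_0,g\rangle/\|g\|-o_p(1)$. Let $g$ approximate $\alpha_0$. ∎

**Proofs of Theorems 3.1(ii) and 3.2(ii).** Use the main construction for the first and the first order variant for the second. Let $\Delta$ be the sum of the first three terms on the right of (A.2). For each fixed $L$, Lemma B.2 and the remarks after (A.2) show that
$$\sup_{\Gamma(L)}P_\gamma(\sqrt n\Delta<-1/L),\qquad\sup_{\Gamma(L)}P_\gamma\big(\sqrt n|\mathrm{Rem}|+\big|\hat v-\|\hat\alpha\|\big|>1/L\big),$$
and $\sup_{\Gamma_{k,s}(L)}P_\gamma(\sqrt n|\Delta|>1/L)$ all tend to zero. Choose $L_n\to\infty$ so slowly that this remains true with $L=L_n$. By (A.2), the noncoverage probability is at most $P(\xi<-z_\tau)+o(1)$, uniformly over each $\Gamma(M)$. This proves honesty.

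Now fix $\gamma_0\in\Gamma_{k,s}$ and $\epsilon>0$. Lemma B.3 provides a finite nonnegative combination with $\|\alpha_0+\sum\lambda_e\mu_e\|\le\|\alpha_+\|+\epsilon$. These weights are eventually feasible in Step 4. Lemma B.2(iii) therefore gives $\hat v\le\|\alpha_+\|+o_p(1)$. Since
$$\sqrt{n_1}\{\hat u_n-\theta(\gamma_0)\}=\hat v(\xi+z_\tau)+o_p(1),$$
we obtain $\liminf_n\pi_n(\gamma_0,c)\ge\Phi(c/\|\alpha_+\|-z_\tau)$. Proposition 3.1(i) gives the reverse inequality. In the first order variant, the bias is $\Delta-\mathrm{Rem}=o_p(n^{-1/2})$. ∎

## Appendix B: Supporting Results

Let $\gamma_0\in\Gamma_{k,s}$. A subspace has *slope* $b$ if it equals $\{(bt,t):t\in\mathbf R^m\}$. A chart is *adapted* if, for every $x\in[-1,1]^k$, the kernel of $D^2\gamma_0^A(x,0)$ has a slope $b_0(x)$ with $|b_0(x)|\le3/2$.

**Lemma B.1.** *Let $\gamma_0\in\Gamma_{k,s}(M)$. The following hold with constants depending on $M$ and the probe, but not otherwise on $\gamma_0$.*

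*(i) The level set of $\nabla\gamma_0$ through $z$, called its leaf, is $\{z+\ker D^2\gamma_0(z)\}\cap\mathcal Z$.*

*(ii) If the chart is adapted, then $\|b_0\|_{C^{s-1}}\le C$ and, for $|b|\le2$,*
$$c_0|b-b_0(x)|^2\le\ell(x,b;\gamma_0)\le C|b-b_0(x)|^2.\tag{B.1}$$

*(iii) Otherwise, there is an $x^*\in[-1,1]^k$ such that $\ell(x,b;\gamma_0)\ge c_0$ whenever $|x-x^*|\le c_0$ and $|b|\le5/4$.*

**Proof.** (i) The level set is convex and closed in $\mathcal Z$. By the constant rank theorem, it is an $m$-dimensional manifold without boundary, tangent to the kernel. It is therefore open and closed in the intersection of $\mathcal Z$ with its affine hull, and so equals that intersection.

(ii) The kernel varies uniformly continuously with $z$, because the Hessian is Hölder and has a spectral gap. It thus has slope at most $7/4$ in norm on a $c_0$-neighborhood of $[-1,1]^k\times\{0\}$. By (i), the same holds on the leaves through this neighborhood. At all these points, $D^2_{xx}\gamma_0^A\succeq c_0I$.

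For the $i$th unit vector $\iota_i$ of $\mathbf R^m$, the point $y=x+b_0(x)\iota_i$ solves
$$\nabla_x\gamma_0^A(y,\iota_i)=\nabla_x\gamma_0^A(x,0).$$
The implicit function theorem gives the $C^{s-1}$ bound on a neighborhood of the cube. The upper bound in (B.1) holds because $\ell(x,\cdot;\gamma_0)$ is nonnegative, has bounded second derivatives, and vanishes at the interior point $b_0(x)$.

For the lower bound, integrate by parts:
$$\ell(x,b;\gamma_0)=\int\operatorname{tr}\Big[\rho(t)\binom bI^{\!\top}D^2\gamma_0^A(x+bt,t)\binom bI\Big]dt.\tag{B.2}$$
The integrand is nonnegative. For $|t|\le c_0$, the contraction principle yields an $x'$ with $x'+b_0(x')t=x+bt$ and $|x'-x|\le2|t||b-b_0(x)|$. By (i), the kernel at $(x+bt,t)$ has slope $b_0(x')$. The integrand is therefore
$$\operatorname{tr}\big[\rho(t)\{b-b_0(x')\}^\top D^2_{xx}\gamma_0^A\,\{b-b_0(x')\}\big]\gtrsim|b-b_0(x')|^2\ge|b-b_0(x)|^2/4,$$
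after reducing $c_0$ if necessary.

(iii) At some $(x^*,0)$, the kernel has no slope of norm at most $3/2$. It is then uniformly separated from the subspaces with slope of norm at most $5/4$. So the integrand in (B.2) is bounded below at $x=x^*$, $t=0$, and also nearby by uniform continuity. ∎

An adapted chart is *good* if $\sup|b_0|<1$ and $\sup|Db_0|<1/4$. In that case, $(x,t)\mapsto A(x+b_0(x)t,t)$ is a $C^1$ diffeomorphism from $(-1,1)^k\times\mathbb B$ onto an open set $W_A$. For a probe with a good chart, a bounded function $\mu_e$ is defined by
$$\langle\mu_e,g\rangle=\int\zeta(x)\,\ell(x,b_0(x);g)\,dx,\qquad g\in L^2(Z).$$

**Lemma B.2.** *Fix a probe $e$ and a constant $M$. Use the main construction with $s>2+k/4$, or the first order variant with $s>2+k/2$. Then:*

*(i) $\|\hat\mu_e\|_\infty\le C$, and $\langle\hat\mu_e,\gamma\rangle+\hat r_e\ge-o_p(n^{-1/2})$ under $P_\gamma$, uniformly over $\Gamma(M)$;*

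*(ii) $\langle\hat\mu_e,\gamma\rangle+\hat r_e=o_p(n^{-1/2})$ under $P_\gamma$, uniformly over $\Gamma_{k,s}(M)$;*

*(iii) if the chart is good for $\gamma\in\Gamma_{k,s}$, then $\|\hat\mu_e-\mu_e\|=o_p(1)$ under $P_\gamma$.*

**Proof.** We treat the main construction first.

*Kernel bounds.* For $b=\tilde b_j+h\beta$, the change of variables in (6) is
$$(x-hj-B_{0j}t)/h=u+\{B_{1j}u+\beta(u)\}t.\tag{B.3}$$
The right side does not involve $h$ and is a diffeomorphism in $u$. Hence the kernel is smooth in $\beta$. Each of its $\beta$-derivatives is $O(h^{-2-k})$ and is supported in the tube
$$A\{(x,t):|t|\le1,\ |x-hj-B_{0j}t|\le Ch\},$$
which has volume $O(h^k)$. Under (C2), the tubes have bounded overlap. This proves $\|\hat\mu_e\|_\infty\le C$.

For $\gamma\in\Gamma(M)$, it also follows that
$$|\varphi_j(\beta)-p_j(\beta)|\lesssim h^{-2}|\beta|_\chi^{J+1},\tag{B.4}$$
and that each estimated functional has variance $O(\varepsilon^2)$. Steps 1 and 2 use polynomially many estimates. By Bernstein's inequality, they are all within $\varepsilon\log n$ of their targets with probability tending to one, uniformly over $\Gamma(M)$. We work on this event. In proving (i) and (ii), we may also assume that the checks pass.

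*The iteration.* On the ball $|\beta|_\chi\le\sqrt\delta$, (C3) gives $|D^2p_j-S_j|\lesssim\sqrt\delta\log n$. So $D^2p_j\succeq I/(2\log n)$ there, and $\beta\mapsto\beta-S_j^{-1}\nabla p_j(\beta)$ has Lipschitz constant at most $\delta^{1/3}$ for large $n$. This map moves the origin by $O(\delta\log^2n)$, and so it maps the ball into itself.

Its fixed point is the minimizer of $p_j$ on the ball, and $\beta_J(p_j)$ is within $\delta^{J/3}$ of it. Since $\delta^{J/2}\le1/n$, (B.4) yields
$$p_j(0)+R_j(p_j)=\min_{|\beta|_\chi\le\sqrt\delta}\varphi_j(\beta)+O(h^{-2}/n).\tag{B.5}$$

*Variance of the correction.* By induction, every monomial of $\beta_i(p)$ contains a coordinate of $\nabla p(0)$. Hence every monomial of $R_j(p)$ contains at least two such factors. By (C3), the coefficients of $R_j$ are $O(\log^Cn)$.

Condition on blocks 1 and 2, and fix one monomial. Given all blocks but one, its sum over $j$, with weights $\zeta(hj)$, is a mean of $Y\sum_jV_jK_j(Z)$ over the remaining block. Here $K_j$ is a derivative of the kernel and $V_j$ collects the other factors. By bounded overlap, the conditional variance is $O(\varepsilon^2\sum_jV_j^2)$.

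Each $V_j$ is a product of independent factors, at least one of which estimates a coordinate of $\nabla p_j(0)$. By (C3), $EV_j^2\lesssim\delta^2\log^Cn$. The Efron–Stein inequality over the blocks now gives
$$\operatorname{Var}(\hat r_e\mid\text{blocks }1,2)\lesssim h^{2k+4}\varepsilon^2h^{-k}\delta^2\log^Cn=\frac{\delta^2\log^Cn}{n'}=o(1/n).$$
Together with (B.5), this shows that, uniformly over $\Gamma(M)$,
$$\langle\hat\mu_e,\gamma\rangle+\hat r_e=h^{k+2}\sum_j\zeta(hj)\min_{|\beta|_\chi\le\sqrt\delta}\varphi_j(\beta)+o_p(n^{-1/2}).\tag{B.6}$$
Convexity gives $\varphi_j\ge0$, which proves (i).

*Proof of (ii).* If the chart is not adapted, Lemma B.1(iii) shows that (C1) fails for large $n$. Suppose that it is adapted, and put $\beta_j^0(u)=\{b_0(h(j+u))-\tilde b_j(u)\}/h$. By (B.1),
$$\varphi_j(\beta)\asymp|\beta-\beta_j^0|_\chi^2.\tag{B.7}$$
Check (C1) implies $\varphi_j(0)\le2\delta^2$, so $|\beta_j^0|_\chi\lesssim\delta$. Taylor's theorem gives a $\beta\in\mathcal P$ within $O(h^{s-2})$ of $\beta_j^0$, and this $\beta$ lies in the ball of radius $\sqrt\delta$. The first term on the right of (B.6) is therefore $O(h^{2s-2})=o(n^{-1/2})$.

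*Proof of (iii).* We first verify the checks. For a good chart, the grid in Step 1 contains a function within $O(h^{\min(s-1,2)})$ of $b_0(h(j+\cdot))$. By (B.1) its criterion value is $o(\delta^2)$, so (C1) passes. Then (B.7), Taylor's theorem, and the equivalence of norms on affine functions give
$$|B_{0j}-b_0(hj)|\lesssim h\delta,\qquad|B_{1j}-Db_0(hj)|\lesssim\delta.\tag{B.8}$$
Since $|Db_0|<1/4$, (C2) passes.

For (C3), subtract from $\gamma^A(\cdot,t)$ its first order Taylor polynomial at $hj+B_{0j}t$. By (B.3), this changes $\varphi_j$ by an affine function of $\beta$. What remains of $\gamma^A$ is $O(h^2)$ on the tube. The kernel bounds thus show that each derivative of $\varphi_j$ of order at least two is $O(1)$.

Since $\varphi_j\ge0$ and $\varphi_j(0)\le2\delta^2$, it follows that $|\nabla\varphi_j(0)|\lesssim\delta$. By (B.7), $\varphi_j(\beta)+\varphi_j(-\beta)\gtrsim|\beta|_\chi^2$. Expanding around zero with $|\beta|_\chi=\sqrt\delta$ gives $D^2\varphi_j(0)\succeq c_0I$. So (C3) passes.

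By (6) and (B.8), replacing $\tilde b_j$ by $b_0(h(j+\cdot))$ changes $h^{k+2}K_{j,\tilde b_j}$ by $O(\delta)$ uniformly. By bounded overlap, it changes $\hat\mu_e$ by $O(\delta)$. The resulting function is $\mu_e$ with $\zeta$ replaced by $\sum_j\zeta(hj)\chi(\cdot/h-j)$, which converges uniformly to $\zeta$. This proves (iii).

*The first order variant.* Here $\langle\hat\mu_e,\gamma\rangle\ge0$ exactly, so (i) holds. Since $|\hat\beta_j|_\chi\le\sqrt\delta$, the function $\hat\mu_e$ changes by $O(\sqrt\delta)$, so (iii) holds.

On the ball, $|\nabla(\tilde p_j-p_j)|\lesssim\varepsilon\log n$ and $D^2p_j\succeq I/(2\log n)$. Hence $p_j(\hat\beta_j)-\min p_j\lesssim\varepsilon^2\log^3n$. With (B.4) and the proof of (ii), this gives, on $\Gamma_{k,s}(M)$,
$$\langle\hat\mu_e,\gamma\rangle\lesssim h^{2s-2}+\frac{\log^3n}{n'h^{2+k}}+\frac1n=o(n^{-1/2}),$$
because $1/(4s-4)<\kappa<1/(4+2k)$. ∎

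**Lemma B.3.** *Let $\gamma_0\in\Gamma_{k,s}$. The infimum of $\|\alpha_0+\sum_e\lambda_e\mu_e\|$, over finite nonnegative combinations of probes with good charts, is at most $\|\alpha_+(\gamma_0)\|$.*

**Proof.** By Moreau's decomposition, the infimum is the norm of the projection of $\alpha_0$ on the cone
$$\{g:\langle\mu_e,g\rangle\ge0\text{ for all such }e\}.$$
It suffices to show that every $g$ in this cone lies in $\mathbf A_+(\gamma_0)$.

We first show that the sets $W_A$ cover $\mathcal Z$. Fix $z_0$. The proof of Lemma B.1 does not use rationality, so we may apply it in an adapted chart centered at $z_0$. It shows that the kernel of the Hessian is a $C^1$ function of $z$ near $z_0$. Take $A(x,t)=z_1+rO(x,t)$, where $O$ is a rational approximation to an orthogonal matrix mapping $\{0\}\times\mathbf R^m$ onto the kernel at $z_0$. Let $r$ be small and rational, and let $z_1$ be rational with $|z_1-z_0|\ll r$. Then $b_0$ is small, $Db_0=O(r)$, and $z_0\in W_A$.

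In each good chart, the density of the families of $\zeta$ and $\rho$ shows that, for almost every $x$, the function $t\mapsto g^A(x+b_0(x)t,t)$ has a positive semidefinite distributional Hessian on $\mathbb B$. It therefore agrees almost everywhere with a convex function.

The full leaves through the exceptional points $x$ form a null set, being contained in a $C^1$ image of a null set. There are countably many charts. So on almost every leaf, $g$ agrees almost everywhere with a locally convex, and hence convex, function. By Fubini's theorem in the charts, the conditional law of $Z$ given $\nabla\gamma_0(Z)$ is absolutely continuous on the leaf.

Let $\gamma_1,\gamma_2,\ldots$ list the maxima of finitely many affine functions with rational coefficients. A finite convex function on a leaf is an increasing limit of maxima of finitely many affine functions. Two applications of dominated convergence give
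$$E\Big[\min_{i\le N}E\big[\{g(Z)-\gamma_i(Z)\}^2\mid\nabla\gamma_0(Z)\big]\Big]\to0\quad\text{as }N\to\infty .$$
Choosing the minimizing index on each leaf exhibits $g$ as a limit of sums $\sum_{i\le N}1_{E_i}(\nabla\gamma_0)\gamma_i$. By Proposition 3.1(ii), $g\in\mathbf A_+(\gamma_0)$. ∎

## References

Armstrong, T. B. and M. Kolesár (2018): "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Bickel, P. J. and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Birgé, L. and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Cai, T. T. and M. G. Low (2004): "An Adaptation Theory for Nonparametric Confidence Intervals," *Annals of Statistics*, 32, 1805–1840.

Cai, T. T., M. G. Low, and Y. Xia (2013): "Adaptive Confidence Intervals for Regression Functions under Shape Constraints," *Annals of Statistics*, 41, 722–750.

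Chen, Q., K. Y. Cheng, and Z. Fang (2026): "Debiased Machine Learning: Identification, Estimation, and Shape Constraints," arXiv:2607.24472.

Freyberger, J. and J. Kappenberg (2026): "Minimax Choice of Projection Geometry under Linear Inequality Constraints," arXiv:2609.32725.

Fry, J. (2026): "Uniformly Valid Inference Under Interactive and High-Dimensional Constraints," arXiv:2608.22002.

Hartman, P. and L. Nirenberg (1959): "On Spherical Image Maps Whose Jacobians Do Not Change Sign," *American Journal of Mathematics*, 81, 901–920.

Ingster, Y. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Ji, W., L. Lei, and A. Spector (2023): "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects," arXiv:2310.08115.

Lions, P.-L. (1998): "Identification du cône dual des fonctions convexes et applications," *Comptes Rendus de l'Académie des Sciences, Série I*, 326, 1385–1390.

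Pfanzagl, J. and W. Wefelmeyer (1982): *Contributions to a General Asymptotic Statistical Theory*, Springer.

Rieder, H. (2000): "One-Sided Confidence about Functionals over Tangent Cones," working paper.

Ritov, Y. and P. J. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925–938.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Rochet, J.-C. and P. Choné (1998): "Ironing, Sweeping, and Multidimensional Screening," *Econometrica*, 66, 783–826.

van der Vaart, A. W. (1989): "On the Asymptotic Information Bound," *Annals of Statistics*, 17, 1487–1500.
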